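# The Dynamic *w*-value: When Is γ-Core Stability Guaranteed in Stock-Pollution Games?

Claude

*Autonomous unpublished manuscript*

**Abstract** The static pollution-control game with concave revenues and convex damages always has a non-empty γ-core, which contains the *w*-value of Fan and Wang (2025). This paper determines which technologies keep that guarantee when pollution accumulates. Fix a discount factor below one, a positive retention rate, and three or more emitters with smooth, strictly concave revenues whose marginal revenues take all positive values. Allow every finite horizon, all date-dependent increasing convex damages, and agents who do not emit. We prove that the open-loop γ-core is always non-empty if and only if every revenue function is quadratic, and that a dynamic *w*-value then belongs to it. Under the Inada conditions, or with power abatement costs of a common exponent above two, two periods and time-invariant damages already suffice for an empty core. For stationary infinite-horizon linear-quadratic games played in regular affine Markov strategies, we prove that the dynamic *w*-value lies in the γ-core under arbitrary asymmetry, provided that the initial stock and the efficient total emission at zero stock are non-negative. An explicit stationary three-agent game has an empty γ-core under every information structure.

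**Keywords:** *w*-value; Stock pollutant; γ-core; Dynamic game; Lindahl prices; Markov equilibrium

## 1. Introduction

Greenhouse gases do harm through the stock they leave behind. An agreement to control them must fix a whole path of emissions, and it must divide the gains so that no group of countries prefers to act alone. The γ-core formalizes the second requirement: each coalition must receive at least what it would earn in equilibrium against outsiders who act individually.

For a one-period pollutant, such a division always exists. Chander and Tulkens (1997) constructed one under additional conditions, and Helm (2001) showed that concave revenues and convex damages are enough. Stamatopoulos (2018) treated a wider class of aggregative games. Fan and Wang (2025) give an explicit core allocation, the *w*-value: agents receive their Nash emissions as permits and trade at personalized prices.

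For stock pollutants the known results are partial. Van der Ploeg and de Zeeuw (1992) and Dockner and Long (1993) compared cooperative and non-cooperative paths. Eyckmans and Tulkens (2003) checked the γ-core inequalities numerically in a climate model. Germain et al. (2003) designed transfers against one-period deviations after which cooperation resumes, and Germain et al. (2010) added capital accumulation under linear damages. The closest work is that of Chander and Wooders (2010), who obtained a non-empty γ-core in a dynamic game with quadratic payoffs, and Chander (2017), who gave sufficient conditions for subgame-perfect cooperative agreements. These results leave open whether the special functional forms are needed at all. We know of no earlier characterization.

This paper shows that a restriction is needed and identifies it. There are three results.

1. **Characterization (Proposition 1).** Fix at least three smooth emission technologies. Let the finite horizon and the date-dependent convex damages vary, and allow agents who do not emit. The open-loop γ-core is always non-empty exactly when all revenues are quadratic. In that case a dynamic *w*-value lies in it, whatever the damages. Thus, whenever the technologies guarantee some stable agreement, they guarantee this one.

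2. **Failure in standard models (Proposition 2).** With two or more emitters whose revenues satisfy the Inada conditions, there are time-invariant damages for which a two-period game with one extra non-emitting agent has an empty γ-core. The same holds for power abatement costs with a common exponent above two, the form used in the RICE model (Nordhaus and Yang, 1996).

3. **Markov strategies (Proposition 3).** In the stationary infinite-horizon linear-quadratic game, the dynamic *w*-value is stable when coalitions are valued at the regular affine Markov equilibrium. All revenue and damage coefficients may differ across agents, subject to a condition that keeps the stock non-negative.

Section 2 sets out the model. Sections 3 and 4 analyze the open-loop and Markov games. Section 5 discusses the scope of the results, Section 6 gives an example, and Section 7 concludes. The longer proofs are in the appendices.

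## 2. Stock externality game model

### 2.1. Basic setting and notation

The finite set $I$ of agents consists of *emitters* $1,\dots,n$ and possibly some *bystanders*, who suffer damage but have zero emissions and zero revenue. Dates are $t=1,\dots,H$. Agent $i$ emits $s_{it}$ at date $t$. A set used as a subscript denotes a sum, so that $s_{Ct}=\sum_{i\in C}s_{it}$ and $d_{Ct}=\sum_{i\in C}d_{it}$. Given $S_0$, the stock and the welfare of agent $i$ are

$$S_t=\delta S_{t-1}+s_{It},\qquad w_i(s)=\sum_{t=1}^H\beta^{t-1}\big[u_i(s_{it})-d_{it}(S_t)\big].\tag{1}$$

Here $\beta\in(0,1)$ is the discount factor and $\delta\in(0,1]$ is the retention rate. Put $\kappa=\beta\delta$. Welfare is transferable.

**Assumption 1.** The revenue $u_i$ of each emitter is twice continuously differentiable on an open interval, with $u_i''<0$, and $u_i'$ maps that interval onto $(0,\infty)$.

**Assumption 2.** Each damage function $d_{it}:\mathbb R\to\mathbb R$ is convex and continuously differentiable, with $d_{it}'>0$.

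Write $e_i=(u_i')^{-1}$ for the emission demand of emitter $i$, and $E=\sum_i e_i$. Two families will recur.

- *Inada revenues* are those whose interval is $(0,\infty)$. They include the revenues in the example of Fan and Wang (2025).
- *Power costs* with exponent $\theta>1$ have $u_i(s)$ proportional to $-(a_i-s)^\theta$ on $(-\infty,a_i)$, up to an additive constant. Then $e_i(p)=a_i-\alpha_ip^{1/(\theta-1)}$ with $\alpha_i>0$.

A revenue is *quadratic* if it is a power cost with $\theta=2$, or equivalently if $e_i$ is affine. As is usual in quadratic models, emissions are then not bounded below.

### 2.2. Basic model

In Sections 2 and 3, $H$ is finite and strategies are open-loop: each block of a partition of $I$ chooses its members' emission paths to maximize their total welfare.

**Lemma 1.** Every partition has exactly one Nash equilibrium. It is characterized by the stock equation in (1) and, for each block $B$ and each emitter $i\in B$,

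$$s_{it}=e_i(p_{it}),\qquad p_{it}=d_{Bt}'(S_t)+\kappa p_{i,t+1},\qquad p_{i,H+1}=0.\tag{2}$$

If demands and marginal damages depend jointly continuously on their argument and a parameter, the equilibrium is continuous in that parameter.

**Proof.** See Appendix A. □

Let $\tilde s$ be the equilibrium among singletons. Let $s^*$ be the optimum of the grand coalition, and $W^*=w_I(s^*)$. The corresponding stocks are $\tilde S_t$ and $S_t^*$.

**Definition 1 (γ-core).** The value $v(C)$ is the equilibrium welfare of $C$ when the partition consists of $C$ and singletons. The γ-core is the set of allocations that sum to $W^*$ and give each coalition $C$ at least $v(C)$.

The coalition and the outsiders move simultaneously, as in Chander and Tulkens (1997). In particular, $v(\{i\})=w_i(\tilde s)$.

**Definition 2 (dynamic *w*-value).** Let $T_{it}=\sum_{\tau\ge t}\kappa^{\tau-t}d_{i\tau}'(S_\tau^*)$ and $P_t=\sum_{i\in I}T_{it}$. The dynamic *w*-value of agent $i$ is

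$$W_i=w_i(s^*)+\sum_t\beta^{t-1}\big[P_t(\tilde s_{it}-s_{it}^*)+T_{it}(s_{It}^*-\tilde s_{It})\big].\tag{3}$$

Each agent sells its unused permits at the price $P_t$ and pays the personal price $T_{it}$ for total abatement. The transfers cancel at every date, so $W_I=W^*$. For $H=1$ this is the *w*-value of Fan and Wang (2025).

## 3. Analysis of the open-loop game

Fix $\beta$, $\delta$, $S_0$ and the revenues $u_1,\dots,u_n$. An *economy* is a choice of a finite horizon, a finite set of bystanders, and damage functions satisfying Assumption 2.

**Proposition 1.** Let $n\ge3$ and let Assumption 1 hold. The following statements are equivalent.

(a) Every revenue function is quadratic.

(b) In every economy, the dynamic *w*-value belongs to the γ-core.

(c) In every economy, the γ-core is non-empty.

If (a) fails, some economy with a single bystander has an empty γ-core.

Statement (b) clearly implies (c). Lemmas 2 and 3 show that (a) implies (b), and Lemmas 4–6 show that (c) implies (a).

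### 3.1. Stability under quadratic revenues

Take an emission plan $s$ and a coalition $C$, and let $O=I\setminus C$. Define

$$X_t=\sum_{\tau\le t}\delta^{t-\tau}(\tilde s_{C\tau}-s_{C\tau}),\qquad Y_t=\sum_{\tau\le t}\delta^{t-\tau}(s_{O\tau}-\tilde s_{O\tau}).\tag{4}$$

Relative to the Nash path, $X_t$ is the stock removed by the coalition and $Y_t$ is the stock added by the outsiders. Hence $S_t-\tilde S_t=Y_t-X_t$.

**Lemma 2.** For every plan $s$ and coalition $C$,

$$W_C-w_C(s)\ \ge\ \sum_t\beta^{t-1}\big[d_{Ot}'(S_t^*)X_t+d_{Ct}'(S_t^*)Y_t\big].$$

**Proof.** See Appendix B. □

This is the supporting-price argument for Lindahl allocations (Foley, 1970), which Fan and Wang (2025, Appendix H) use in the static game. The dynamic difficulty lies in the signs of $X_t$ and $Y_t$.

**Lemma 3.** Suppose all revenues are quadratic, and let $s$ be the equilibrium between $C$ and the singletons outside it. Then $S_t\le\tilde S_t$ and $X_t\ge Y_t\ge0$ for all $t$.

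**Proof.** See Appendix C. □

Together, the two lemmas give $W_C\ge v(C)$ for every $C$. Thus (a) implies (b).

### 3.2. Instability under all other revenues

For a vector $p\in(0,\infty)^n$ of individual prices, define $N(p)$ by

$$E(N(p))=\sum_i e_i(p_i).$$

This is the uniform price that produces the same total emission. It is continuous and strictly increasing in each $p_i$, and it lies between the smallest and largest $p_i$. Write $|m|=\sum_i m_i$. The proof divides according to whether some $p,m\in(0,\infty)^n$ satisfy

$$N(m+\kappa p)>|m|+\kappa N(p).\tag{5}$$

**Lemma 4.** If (5) holds, some two-period economy with one bystander has an empty γ-core. Its damages can be chosen time-invariant if, in addition, $S_0=0$ and

$$m_i\le p_i\ \text{ for all }i,\qquad |m|<N(p),\qquad \sum_i e_i(p_i)>(1-\delta)\sum_i e_i(m_i+\kappa p_i).\tag{6}$$

**Proof.** See Appendix D. □

In this economy, marginal damages rise steeply near a ceiling on the stock. Cooperating emitters can meet the ceiling more cheaply at the second date, so they postpone abatement, much as in the green paradox (Sinn, 2008). A small bystander is hurt by the postponement, and the grand coalition has too little surplus to compensate it.

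When (5) never holds, a different construction is needed. The failure of (5) supplies the growth estimate on which it depends.

**Lemma 5.** Suppose $n\ge2$ and (5) fails for all $p,m\in(0,\infty)^n$. Then every $e_i(0+)$ is finite. Put $q_i(p)=e_i(0+)-e_i(p)$. There are $c\in(0,1)$ and $\omega>0$ such that, for every $i$,

$$q_i(L)\ge\sum_{j=1}^nq_j(cL)\quad(L\ge1),\qquad \liminf_{L\to\infty}L^{-\omega}q_i(L)>0.\tag{7}$$

**Proof.** See Appendix E. □

**Lemma 6.** Suppose $n\ge3$, some revenue is not quadratic, and the conclusions of Lemma 5 hold. Then some economy with one bystander has an empty γ-core.

**Proof.** See Appendix F. □

Here the bystander joins one emitter, and the pair abates slightly more at the last date. The outsiders anticipate this. Because one outsider's demand is not affine, the effect can be amplified backward in time until it changes sign. At the first date, when abatement is very expensive, the outsiders do part of the pair's work. This gain can be made larger than the entire surplus from global cooperation.

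If (a) fails, then either Lemma 4 applies or Lemmas 5 and 6 apply. This completes the proof of Proposition 1. □

### 3.3. Time-invariant damages

The damages in Lemma 6 vary with the date. For two widely used families of revenues, no such variation is needed.

**Proposition 2.** Let $n\ge2$ and $S_0=0$. Suppose either that all revenues are Inada revenues, or that all are power costs with a common exponent $\theta>2$ and $a_i>0$. Then, for every $\beta\in(0,1)$ and $\delta\in(0,1]$, some two-period economy with one bystander and time-invariant damages has an empty γ-core. Every emitter has positive emissions in the equilibrium of every partition.

**Proof.** See Appendix G. □

## 4. Analysis of the Markov game

We now let agents react to the stock. A block can then induce its rivals to abate tomorrow by emitting more today, and the proof of Lemma 3 no longer applies. In this section the following assumption replaces Assumptions 1 and 2.

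**Assumption 3.** The horizon is infinite. Emitters have $u_i(s)=-(a_i-s)^2/(2\alpha_i)$ on $\mathbb R$, with $\alpha_i>0$. For bystanders, $a_i=\alpha_i=0$. Damages are $d_i(S)=\mu_iS+b_iS^2/2$ with $\mu_i,b_i\ge0$. Finally, $S_0\ge0$ and $(1-\kappa)a_I\ge\alpha_I\mu_I$.

The last inequality says that the efficient total emission at zero stock is non-negative; see (H.4).

A block $B$ that abates $q=a_B-s_B$ at least cost pays $q^2/(2\alpha_B)$. A block of bystanders has $q=0$. A *regular affine equilibrium* of a partition is a family of abatement rules

$$Q_B(x)=k_Bx+\ell_B,\qquad k_B\ge0,\qquad \sum_Bk_B<\delta,$$

where $x$ is the previous period's stock, such that each rule is a best response to the others from every initial stock. The inequalities say that abatement does not fall with $x$ and that the new stock rises with $x$.

**Lemma 7.** Under Assumption 3, every partition has exactly one regular affine equilibrium, and its stock stays non-negative. Let $\tilde Q_i$ be the rules among singletons. Let $Q_C$ and $Q_j$, $j\in O$, be the rules when $C$ forms. Then, for all $x\ge0$,

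$$Q_C(x)\ge\sum_{i\in C}\tilde Q_i(x),\qquad \sum_{j\in O}Q_j(x)\le\sum_{j\in O}\tilde Q_j(x).\tag{8}$$

**Proof.** See Appendix H. □

Use these equilibria to define $v(C)$ and the baseline $\tilde s$ in (3).

**Proposition 3.** Under Assumption 3, the dynamic *w*-value belongs to the γ-core defined by regular affine equilibria.

**Proof.** Let $s$ be the equilibrium path when $C$ forms. From (8) and $S_{t-1}-\tilde S_{t-1}=Y_{t-1}-X_{t-1}$,

$$X_t\ge(\delta-\tilde k_C)X_{t-1}+\tilde k_CY_{t-1},\qquad Y_t\ge(\delta-\tilde k_O)Y_{t-1}+\tilde k_OX_{t-1}.$$

All coefficients are non-negative and $X_0=Y_0=0$, so $X_t,Y_t\ge0$ for all $t$. The paths grow at most linearly. Hence the sums in Appendix B converge absolutely, and Lemma 2 remains valid. Since $S_t^*\ge0$, we have $d_i'(S_t^*)\ge0$, and therefore $W_C\ge v(C)$. □

## 5. Discussion

**Stability at later dates.** The positive results apply to every continuation game along the efficient path. Let $W_i(t)$ be the dynamic *w*-value of the game starting at date $t$ from $S_{t-1}^*$, with $W_i(H+1)=0$ if $H$ is finite. Give agent $i$ the net payoff $W_i(t)-\beta W_i(t+1)$ at date $t$, following a standard device (Petrosjan and Zaccour, 2003; Chander, 2017). These payoffs exhaust each period's welfare, and the remaining stream lies in the continuation γ-core at every date.

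**Robustness.** The counterexamples in Propositions 1 and 2 rest on a strict inequality between equilibrium payoffs, so by Lemma 1 they survive small perturbations. Adding $\eta\log(1+e^S)$ to each damage function, with $\eta>0$ small, makes all damages strictly convex. The bystander can also be made a small emitter, with revenue $\eta u_1(s/\eta)$ and demand $\eta e_1$.

**Limits.** The negative results assert that suitable damage functions exist. They do not say that any particular calibrated model has an empty core. We have not characterized the technologies that guarantee stability when damages must be time-invariant, or when there are only two emitters. Proposition 3 does not cover nonlinear Markov equilibria.

## 6. An illustrative example

The following stationary game has an empty γ-core whether strategies are open-loop, Markov or history-dependent. To keep the arithmetic exact, it uses closed emission intervals and piecewise linear damages. We verify it directly.

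Let $H=\infty$, $\beta=\delta=1/2$ and $S_0=0$. Agents 1 and 2 emit $25-q_i$, where $q_i\in[0,25]$. Agent 3 is a bystander.

**Table 1.** Revenue and damage functions

| Agent | Revenue | Damage |
|---|---|---|
| 1 | $-q_1^2/2$ | $0$ |
| 2 | $-q_2^3/3$ | $400\max\{S-60,0\}$ |
| 3 | $0$ | $7S/4$ |

**Table 2.** Three plans (each entry lists dates $1$, $2$ and $t\ge3$)

| Plan | $q_1$ | $q_2$ | Stock |
|---|---|---|---|
| No cooperation | 0, 0, 0 | 6, 12, 20 | 44, 60, 60 |
| Grand coalition | 4, 9, 16 | 2, 3, 4 | 44, 60, 60 |
| Available to $\{1,2\}$ | 3, 9.5, 16 | 2, 3, 4 | 45, 60, 60 |

In any Nash equilibrium among singletons, agent 1 does not abate on the equilibrium path, since it has no damage. Abatement by agent 1 off the path could only help agent 2. So agent 2 must follow its unique optimal plan against $q_1\equiv0$.

In the first row, agent 2's marginal costs $p_t$ are $36,144,400,400,\dots$. The numbers $p_t-p_{t+1}/4$ are $0,44,300,300,\dots$, and these are subgradients of its damage at the listed stocks. By concavity, the first row is agent 2's optimal plan.

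In the second row both emitters have marginal costs $4,9,16,16,\dots$. The numbers $p_t-p_{t+1}/4$ are $7/4,5,12,12,\dots$, which are subgradients of total damage. So this row is the optimum $s^*$. Its stock path is the same as in the first row, which gives $v(\{3\})=w_3(s^*)$.

The third row causes no damage to agents 1 and 2. Compared with the second, it lowers their discounted cost by

$$\frac{4^2-3^2}{2}-\frac12\cdot\frac{9.5^2-9^2}{2}=\frac{19}{16}.$$

Hence $v(\{1,2\})+v(\{3\})\ge W^*+19/16$, and the γ-core is empty.

## 7. Conclusion

Concave revenues and convex damages guarantee a stable agreement in the static pollution game, but they do not do so for a stock pollutant. In the open-loop model with at least three emitters, date-dependent damages and possible bystanders, the guarantee holds exactly for quadratic revenues. The dynamic *w*-value then supplies an explicit stable agreement, as it also does in the linear-quadratic Markov game of Section 4. For other technologies, stability depends on the damage functions and has to be checked.

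## Appendix A. Proof of Lemma 1

Each block maximizes a differentiable concave function on an open convex set. Its first-order conditions, which are (2), are therefore necessary and sufficient.

Choose a trial terminal stock $S_H=z$. For $t=H,\dots,1$, define $p_{it}$ by (2) and put

$$S_{t-1}=\delta^{-1}\Big(S_t-\sum_ie_i(p_{it})\Big).$$

By backward induction, each $p_{it}$ is positive, continuous and non-decreasing in $z$, and each $S_{t-1}-z$ is continuous and non-decreasing in $z$. The implied initial stock is thus a continuous, strictly increasing function of $z$ with range $\mathbb R$. Exactly one $z$ gives the prescribed $S_0$.

The root of a strictly increasing function varies continuously under a jointly continuous perturbation. This gives the last assertion. □

## Appendix B. Proof of Lemma 2

If $p_t=\sum_{\tau\ge t}\kappa^{\tau-t}m_\tau$, then changing the order of summation gives, for any sequence $x$,

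$$\sum_t\beta^{t-1}p_tx_t=\sum_t\beta^{t-1}m_t\sum_{\tau\le t}\delta^{t-\tau}x_\tau.\tag{B.1}$$

Every emitter has $u_i'(s_{it}^*)=P_t$. Since $w_i$ is concave,

$$w_i(s)\le w_i(s^*)+\sum_t\beta^{t-1}\big[P_t(s_{it}-s_{it}^*)-T_{it}(s_{It}-s_{It}^*)\big].$$

This also holds for bystanders. Subtract it from (3), sum over $C$, and use $P_t=T_{Ct}+T_{Ot}$:

$$W_C-w_C(s)\ge\sum_t\beta^{t-1}\big[T_{Ot}(\tilde s_{Ct}-s_{Ct})+T_{Ct}(s_{Ot}-\tilde s_{Ot})\big].$$

Applying (B.1) to both terms gives the result. □

## Appendix C. Proof of Lemma 3

With affine demands, the first-order conditions add up to those of a single fictitious decision maker, an idea familiar from oligopoly theory (Slade, 1994). By (2), total abatement $Q_t=a_I-s_{It}$ satisfies

$$Q_t=\Phi_t(S_t)+\kappa Q_{t+1},\qquad Q_{H+1}=0,\qquad \Phi_t=\alpha_Cd_{Ct}'+\sum_{j\in O}\alpha_jd_{jt}',\tag{C.1}$$

where $a_i=\alpha_i=0$ for bystanders. The singleton equilibrium satisfies the same recursion with $\tilde\Phi_t=\sum_i\alpha_id_{it}'$. Both functions are non-decreasing, and $\Phi_t\ge\tilde\Phi_t$.

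Suppose $t$ is the first date with $S_t>\tilde S_t$. Then $Q_t<\tilde Q_t$. Since $\Phi_t(S_t)\ge\tilde\Phi_t(\tilde S_t)$, (C.1) gives $Q_{t+1}<\tilde Q_{t+1}$. If $t<H$, it follows that $S_{t+1}>\tilde S_{t+1}$. Repeating the argument gives $Q_{H+1}<\tilde Q_{H+1}$, although both are zero.

So $S_t\le\tilde S_t$ at all dates. By (2), no outsider's price rises at any date, and so no outsider's emission falls. Hence $Y_t\ge0$ and $X_t=Y_t+\tilde S_t-S_t\ge Y_t$. □

## Appendix D. Proof of Lemma 4

**Step 1: The emitters' damages.** Put

$$\nu_1=N(m+\kappa p),\qquad \nu_2=N(p),\qquad \tilde S_1=\delta S_0+E(\nu_1),\qquad \tilde S_2=\delta\tilde S_1+E(\nu_2).$$

By (5), there is $\rho>\nu_2$ with $|m|+\kappa\rho<\nu_1$. Choose $h>0$ so small that

$$E(|m|+\kappa\rho)>E(\nu_1)+h,\qquad E(\rho)<E(\nu_2)-2h.\tag{D.1}$$

Choose $m'$ with $0<m_i'\le p_i$ and $|m'|<\nu_2$. Let $d_{i2}'$ be smooth and non-decreasing, equal to $m_i'$ on $(-\infty,\tilde S_2-h]$ and to $p_i$ on $[\tilde S_2,\infty)$. Let $d_{i1}'\equiv m_i$.

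If $S_0=0$ and (6) holds, then $\tilde S_1<\tilde S_2$. In that case take instead $m'=m$, $2h<\tilde S_2-\tilde S_1$ and $d_{i1}=d_{i2}$.

In both cases $d_{i1}'=m_i$ on $(-\infty,\tilde S_1+h]$. By Lemma 1, the singleton equilibrium has prices $m+\kappa p$ and $p$, and stocks $\tilde S_1$ and $\tilde S_2$.

**Step 2: Cooperation raises the first stock.** Let $\hat s$ be the joint optimum of the emitters, with stocks $\hat S_t$ and uniform prices $\hat P_t$.

Suppose $\hat S_1\le\tilde S_1+h$. Then $\hat P_1=|m|+\kappa\hat P_2$ and $E(\hat P_1)\le E(\nu_1)+h$. The first inequality in (D.1) gives $\hat P_2>\rho$. The second gives $\hat S_2<\tilde S_2+\delta h-2h\le\tilde S_2-h$. But then $\hat P_2=|m'|<\rho$, a contradiction. So $\hat S_1>\tilde S_1+h$.

Suppose next that $\hat S_2<\tilde S_2-h$. Then $\hat P_2=|m'|<\nu_2$, so second-period emissions exceed $E(\nu_2)$. With $\hat S_1>\tilde S_1$, this gives $\hat S_2>\tilde S_2$, again a contradiction.

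The discounted stock $A(s)=S_1+\beta S_2$ therefore satisfies $A(\hat s)-A(\tilde s)>(1-\beta)h>0$.

**Step 3: The bystander.** Add agent 0, with damage $\varepsilon S$ at both dates. Let $V$ be the emitters' total welfare at $\hat s$. Then

$$v(\{1,\dots,n\})=V,\qquad v(\{0\})=-\varepsilon A(\tilde s).$$

The optimum $s^\varepsilon$ of the enlarged economy tends to $\hat s$ as $\varepsilon\to0$, by Lemma 1. So, for small $\varepsilon>0$,

$$W^*\le V-\varepsilon A(s^\varepsilon)<V-\varepsilon A(\tilde s)=v(\{1,\dots,n\})+v(\{0\}).$$

The γ-core is empty. □

## Appendix E. Proof of Lemma 5

**Step 1: Demands are bounded above.** Suppose $e_1(0+)=\infty$. Fix $\mu\in(0,\kappa)$, and take $p=(\eta,1,\dots,1)$ and $m=(\mu,\eta,\dots,\eta)$. As $\eta\to0$, we have $E(N(p))\to\infty$, so $N(p)\to0$. The right side of (5) tends to $\mu$. The left side tends to $N(\mu,\kappa,\dots,\kappa)>\mu$. This contradicts the hypothesis. The same argument applies to every emitter.

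**Step 2: Growth.** Put $Q=\sum_iq_i$. The formula $N(p)=Q^{-1}(\sum_iq_i(p_i))$ extends $N$ continuously to $[0,\infty)^n$. Since (5) fails, letting $m\to0$ gives $N(\kappa p)\le\kappa N(p)$. Hence $N(\kappa^{-r}p)\ge\kappa^{-r}N(p)$ for all integers $r\ge0$.

Let $c_i\in(0,1)$ be the value of $N$ at the $i$-th unit vector. Then $q_i(\kappa^{-r})\ge Q(c_i\kappa^{-r})$. For $L\ge1$, choose $r$ with $\kappa L<\kappa^{-r}\le L$. This gives $q_i(L)\ge Q(cL)$, where $c=\kappa\min_ic_i$.

Summing over $i$ gives $Q(L)\ge nQ(cL)$ for $L\ge1$, and so $Q(c^{-r})\ge n^rQ(1)$. Thus $Q(L)\ge Q(1)L^\omega/n$ for $L\ge1$, with $\omega=\log n/\log(1/c)$. Together with $q_i(L)\ge Q(cL)$, this proves (7). □

## Appendix F. Proof of Lemma 6

We construct two price systems with equal total emissions. We then choose damages that make one of them the singleton equilibrium, and a slight perturbation of the other the equilibrium after a deviation. The parameters $R,\varepsilon,L,h$ are chosen in that order.

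**Step 1: Labels and Nash prices.** We can number the emitters so that $q_1$ is not linear and

$$q_1(L)\le q_2(L)/c\quad\text{for arbitrarily large }L.\tag{F.1}$$

If two revenues are not quadratic, one ordering of those two works. If only one is not, call it 1. Then $q_2$ is linear, and (7) gives $q_1(L)\le q_2(L/c)=q_2(L)/c$ for $L\ge1$.

Since $q_1'$ is not locally constant everywhere, there are prices $\pi,\pi'$ with $\kappa<\pi'/\pi<1/\kappa$ and

$$\Gamma=q_1'(\pi')-q_1'(\pi)>0.$$

Choose an integer $R$ such that $Z=R\Gamma/(2q_2'(\pi))\ge1+1/c$, and put $H=2R+2$. Call the odd dates $t\ge3$ *rising* and all other dates *falling*.

The Nash prices are $\tilde p_{i1}=L$ and $\tilde p_{it}=\pi$ for $t\ge2$, except that $\tilde p_{1t}=\pi'$ at rising dates. For any price system, write $m_{it}=p_{it}-\kappa p_{i,t+1}$, with $p_{i,H+1}=0$. For large $L$, all $\tilde m_{it}$ are positive.

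**Step 2: Deviation prices at dates $t\ge2$.** Emitters $i\ge4$ keep their Nash prices at all dates. For $t\ge2$, put

$$p_{1t}=\tilde p_{1t}-\varepsilon\kappa^{H-t},\qquad p_{2t}=\pi+\varepsilon\kappa^{H-t}z_t,\qquad z_t=\Big\lceil\frac{H-t}2\Big\rceil\frac{\Gamma}{2q_2'(\pi)}.$$

Thus $z_H=0$ and $z_2=Z$. For small $\varepsilon>0$ there is a unique $p_{3t}$ that leaves total emission unchanged. It satisfies

$$p_{3t}=\pi+\varepsilon\kappa^{H-t}y_t+o(\varepsilon),\qquad q_3'(\pi)y_t=q_1'(\tilde p_{1t})-q_2'(\pi)z_t.$$

The differences $m_{it}-\tilde m_{it}$ for $t\ge2$ are as follows.

- For emitter 1, the difference is $-\varepsilon$ at the falling date $H$, and zero otherwise.
- For emitter 2, it is positive at rising dates and zero at falling dates.
- For emitter 3 at a rising date, it is $\varepsilon\kappa^{H-t}(y_t-y_{t+1})+o(\varepsilon)$, where $q_3'(\pi)(y_t-y_{t+1})=\Gamma-\Gamma/2>0$.

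Fix $\varepsilon\in(0,1)$ so small that, for $t\ge2$, all $m_{it}$ are positive and

$$\begin{aligned}&\text{at rising dates:}&&m_{it}\ge\tilde m_{it}\ \ (i\ne3),\qquad m_{3t}>\tilde m_{3t};\\&\text{at falling dates:}&&m_{it}\le\tilde m_{it}\ \ (i\ne3).\end{aligned}\tag{F.2}$$

Nothing in this step depends on $L$.

**Step 3: Deviation prices at date 1.** Put $\xi=\varepsilon\kappa^{H-1}$ and

$$\Delta(L)=\big[q_2(L+Z\xi)-q_2(L)\big]-\big[q_1(L)-q_1(L-\xi)\big].$$

The $q_i$ are increasing, so there is a constant $K$ such that

$$\int_1^\Lambda\Delta(L)\,dL\ge Z\xi\,q_2(\Lambda)-\xi\,q_1(\Lambda)-K.$$

By (F.1), the right side is at least $\xi q_2(\Lambda)-K$ for arbitrarily large $\Lambda$. By (7), this grows faster than $\log\Lambda$. Hence $L\Delta(L)$ is unbounded above. Writing $\bar\Delta=\min\{\Delta(L),1\}$, we can let $L\to\infty$ along a sequence on which

$$\bar\Delta>0,\qquad L\bar\Delta\to\infty.\tag{F.3}$$

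For such $L$, set $p_{11}=L-\xi$ and $p_{21}=L+\zeta$. The net extra abatement of emitters 1 and 2 is negative at $\zeta=0$ and equals $\Delta(L)$ at $\zeta=Z\xi$. Choose $\zeta\in[0,Z\xi]$ to make it equal to $\bar\Delta$.

Let emitter 3 emit $\bar\Delta$ more, so that total emission is unchanged. By (7), $q_3(L)-q_3(cL)\ge q_1(cL)\ge1$ for large $L$. The new emission is therefore feasible, and its price satisfies $p_{31}\ge cL$. By concavity, emitter 3's revenue at date 1 rises by at least $cL\bar\Delta$.

We have $m_{11}=\tilde m_{11}$ and $m_{21}-\tilde m_{21}=\zeta-Z\xi\le0$. So (F.2) also holds at the falling date 1. All $m_{i1}$ are positive for large $L$.

**Step 4: Damage functions.** Both price systems generate the same stock path $\tilde S$. Put $\sigma_t=1$ at rising dates, $\sigma_t=-1$ at falling dates, and $\sigma_0=0$. Add $h(\sigma_t-\delta\sigma_{t-1})$ to emitter 3's deviation emission at date $t$, and update its prices accordingly. The deviation stock becomes

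$$S_t=\tilde S_t+h\sigma_t.$$

The conditions on $m_{3t}$ are strict inequalities, so they still hold for small $h>0$.

Put $\hat m_t=\tilde m_{3t}$ at rising dates and $\hat m_t=\frac12\min\{m_{3t},\tilde m_{3t}\}$ at falling dates. Introduce a bystander 0, and prescribe the following marginal damages.

| Agent | $d_{it}'(\tilde S_t)$ | $d_{it}'(S_t)$ |
|---|---|---|
| emitter $i\ne3$ | $\tilde m_{it}$ | $m_{it}$ |
| emitter 3 | $\tilde m_{3t}$ | $\hat m_t$ |
| bystander 0 | $m_{3t}-\hat m_t$ | $m_{3t}-\hat m_t$ |

All entries are positive. By (F.2), each row is consistent with a non-decreasing function. Extend each row to a smooth, positive, non-decreasing function on $\mathbb R$, bounded above by its larger entry, in such a way that

$$d_{It}'(S)\le\tilde m_{3t}\quad\text{for }S\le\tilde S_t-2h.\tag{F.4}$$

For fixed $L$, these functions are uniformly bounded as $h\to0$. By Lemma 1, $\tilde p$ gives the singleton equilibrium, and $p$ gives the equilibrium when $\{0,3\}$ forms.

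**Step 5: The gain exceeds the surplus.** Below, $K_1$ and $K_2$ do not depend on $L$ or $h$, and $O(h)$ refers to fixed $L$. The deviation changes each agent's damage by $O(h)$. Up to $O(h)$, emitter 3's revenue changes at dates $t\ge2$ were fixed in Step 2. Hence

$$v(\{0,3\})-v(\{0\})-v(\{3\})\ge cL\bar\Delta-K_1-O(h).\tag{F.5}$$

On the other hand, (B.1) applied to the prices $\tilde p_{3t}$ gives

$$\begin{aligned}W^*-w_I(\tilde s)={}&\sum_t\beta^{t-1}\sum_{i=1}^n\big[u_i(s_{it}^*)-u_i(\tilde s_{it})-\tilde p_{3t}(s_{it}^*-\tilde s_{it})\big]\\&+\sum_t\beta^{t-1}\int_{S_t^*}^{\tilde S_t}\big(d_{It}'(S)-\tilde m_{3t}\big)\,dS.\end{aligned}$$

Each square bracket is non-positive when $\tilde p_{it}=\tilde p_{3t}$. The only other brackets belong to emitter 1 at rising dates. Each of these is at most

$$\max_s\,[u_1(s)-\pi s]-[u_1(e_1(\pi'))-\pi e_1(\pi')],$$

which is a finite constant.

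The integrand is non-negative for $S\ge\tilde S_t$, non-positive for $S\le\tilde S_t-2h$ by (F.4), and bounded in between. So each integral is at most $O(h)$, and

$$W^*-\sum_{i\in I}v(\{i\})\le K_2+O(h).\tag{F.6}$$

Using (F.3), choose $L$ with $cL\bar\Delta>K_1+K_2+1$, and then choose $h$ small. By (F.5) and (F.6),

$$v(\{0,3\})+\sum_{i\notin\{0,3\}}v(\{i\})>W^*.$$

The γ-core is empty. □

## Appendix G. Proof of Proposition 2

By Lemma 4, it suffices to satisfy (5) and (6). We do so with $p=(\mu,L,\dots,L)$ and $m=(\mu,0,\dots,0)$. By continuity, the zeros can then be replaced by small positive numbers.

**Inada revenues.** Each $e_i$ is a decreasing bijection of $(0,\infty)$. Put $f(\mu)=E^{-1}(e_1(\mu))-\mu$. Then $f>0$, and $f(\mu)\to0$ as $\mu\to0$.

Some $\mu$ satisfies $f((1+\kappa)\mu)>\kappa f(\mu)$. Otherwise $f((1+\kappa)^{-r})\ge\kappa^{-r}f(1)$ for all $r\ge0$, contradicting the limit. Fix such a $\mu$ and let $L\to\infty$. Then

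$$N(p)\to\mu+f(\mu)>\mu,$$

$$N(m+\kappa p)\to(1+\kappa)\mu+f((1+\kappa)\mu)>\mu+\kappa(\mu+f(\mu)).$$

The two emission totals in (6) tend to $e_1(\mu)$ and $e_1((1+\kappa)\mu)$. Both limits are positive, and the first is larger. So (5) and (6) hold for large $L$. Emissions are positive by definition.

**Power costs.** Put $\eta=1/(\theta-1)<1$ and $\chi=\alpha_1/\sum_i\alpha_i\in(0,1)$. Take $L=1$. Then

$$N(m+\kappa p)=\big[(1-\chi)\kappa^\eta+\chi(1+\kappa)^\eta\mu^\eta\big]^{1/\eta},$$

$$\kappa N(p)=\big[(1-\chi)\kappa^\eta+\chi\kappa^\eta\mu^\eta\big]^{1/\eta}.$$

As $\mu\to0$, the difference is asymptotic to a positive multiple of $\mu^\eta$, so it exceeds $|m|=\mu$. Also $N(p)\to(1-\chi)^{1/\eta}>0$. Thus (5) and the first two conditions in (6) hold for small $\mu$.

These conditions are homogeneous in $(p,m)$, so we may scale both vectors toward zero. Both emission totals then tend to $\sum_ia_i>0$, which gives the last condition in (6).

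In Appendix D, no price in any partition exceeds $2(|p|+\varepsilon)$. So all emissions are positive once the scale and $\varepsilon$ are small. □

## Appendix H. Proof of Lemma 7

**Step 1: Equilibrium equations.** For rules satisfying the regularity inequalities, the new stock is $F(x)=\lambda x+f$, where

$$\lambda=\delta-\sum_Bk_B\in(0,\delta],\qquad f=a_I-\sum_B\ell_B.$$

Given the other rules, block $B$ faces the retention rate $\delta_B=\lambda+k_B\le\delta$. Its problem is a strictly convex discounted quadratic minimization, and the candidate path grows at most linearly. That path is optimal exactly when

$$q_t=\alpha_B\sum_{\tau\ge t}(\beta\delta_B)^{\tau-t}d_B'(S_\tau)$$

at every date. The formula also covers $\alpha_B=0$. So the rules form an equilibrium exactly when, for all $x$ and $B$,

$$Q_B(x)=\alpha_Bd_B'(F(x))+\beta\delta_BQ_B(F(x)).\tag{H.1}$$

Put $g_B=k_B/\lambda$ and $G=\sum_Bg_B$, so that $\lambda=\delta/(1+G)$. Regular slopes correspond one-to-one to vectors $g\ge0$. Matching coefficients in (H.1) gives

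$$\psi_G(g_B)=\alpha_Bb_B,\qquad\text{where }\ \psi_G(g)=g-\beta\delta^2\frac{g(1+g)}{(1+G)^2},\tag{H.2}$$

$$\ell_B=\frac{\alpha_B\mu_B+g_Bf}{1-\beta\delta_B}.\tag{H.3}$$

The function $\psi_G(g)$ is non-decreasing in $G$. It is strictly increasing in $g$ on $[0,G]$, because $1+2g\le(1+G)^2$ there. It is concave in $g$ and vanishes at zero, so it is subadditive on $[0,\infty)$.

**Step 2: Existence and uniqueness.** The map

$$g_B\mapsto\alpha_Bb_B+\beta\delta^2\frac{g_B(1+g_B)}{(1+G)^2}$$

sends $\prod_B[0,\alpha_Bb_B+1]$ continuously into itself. By Brouwer's theorem, (H.2) has a solution.

If $g$ and $g'$ are two solutions with $G\le G'$, then $\psi_{G'}(g_B)\ge\psi_G(g_B)=\psi_{G'}(g_B')$. So $g_B\ge g_B'$ for every $B$, and hence $g=g'$.

Summing (H.3) determines $f$, and then every $\ell_B$:

$$f\Big(1+\sum_B\frac{g_B}{1-\beta\delta_B}\Big)=a_I-\sum_B\frac{\alpha_B\mu_B}{1-\beta\delta_B}\ \ge\ a_I-\frac{\alpha_I\mu_I}{1-\kappa}\ \ge\ 0.\tag{H.4}$$

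The first inequality is an equality for the grand coalition. Since $f\ge0$ and $\lambda>0$, the stock stays non-negative.

**Step 3: Comparison of slopes.** Tildes denote the singleton equilibrium, and $\tilde g_C,\tilde k_C,\tilde\ell_C$ are sums over $C$.

Suppose $G<\tilde G$. As in Step 2, $g_j\ge\tilde g_j$ for every outsider $j$. For the coalition,

$$\psi_{\tilde G}(g_C)\ge\alpha_Cb_C\ge\sum_{i\in C}\alpha_ib_i=\sum_{i\in C}\psi_{\tilde G}(\tilde g_i)\ge\psi_{\tilde G}(\tilde g_C),$$

so $g_C\ge\tilde g_C$. Summing gives $G\ge\tilde G$, a contradiction.

Hence $G\ge\tilde G$ and $\lambda\le\tilde\lambda$. For an outsider, $\psi_G(g_j)=\psi_{\tilde G}(\tilde g_j)\le\psi_G(\tilde g_j)$. Therefore

$$g_j\le\tilde g_j,\qquad k_j\le\tilde k_j,\qquad \delta_j\le\tilde\delta_j\qquad(j\in O).\tag{H.5}$$

The totals $G$ and $\sum_Bk_B=\delta-\lambda$ have not fallen, so

$$g_C\ge\tilde g_C,\qquad k_C\ge\tilde k_C,\qquad \delta_C=\delta-k_O\ge\delta-\tilde k_O\ge\tilde\delta_i\qquad(i\in C).\tag{H.6}$$

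**Step 4: Comparison of intercepts.** Recall that $f,\tilde f\ge0$ and $\ell_C+\ell_O=a_I-f$.

If $f\le\tilde f$, then (H.3) and (H.5) give $\ell_O\le\tilde\ell_O$. Since $\ell_C+\ell_O\ge\tilde\ell_C+\tilde\ell_O$, also $\ell_C\ge\tilde\ell_C$.

If $f\ge\tilde f$, then (H.3), (H.6) and $\alpha_C\mu_C\ge\sum_{i\in C}\alpha_i\mu_i$ give $\ell_C\ge\tilde\ell_C$. Since $\ell_C+\ell_O\le\tilde\ell_C+\tilde\ell_O$, also $\ell_O\le\tilde\ell_O$.

In both cases the slopes and the intercepts are ordered as required, which proves (8) for all $x\ge0$. □
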